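# SHARP STABILITY BOUNDS AND A.S. CONVERGENCE FOR THE ONE-DIMENSIONAL KOHONEN ALGORITHM WITH LOG-CONCAVE STIMULI

Claude

*Autonomous unpublished manuscript*

For every log-concave stimuli distribution on the real line and every nonincreasing neighborhood function $\sigma$, the ordered Kohonen algorithm with $n$ units converges almost surely to a unique equilibrium. The main result measures the stability of that point. All eigenvalues of the linearized mean field have real part at least $c\,\sigma(1)\,n^{-3}\sum_{k<n}(k+1)^2\sigma(k)$, where $c>0$ is an absolute constant. For the usual neighborhood functions of width $r$, the smallest real part is of exact order $(r/n)^3$, uniformly over all log-concave distributions. The critical gain for convergence at rate $t^{-1/2}$ is therefore of order $(n/r)^3$.

*Key words and phrases.* Kohonen algorithm, stochastic approximation, log-concavity, principal eigenvalue, maximum principle.

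## Introduction

The Kohonen algorithm [9] fits a chain of weights to a stream of random data. In dimension one, an ordered chain remains ordered, and one wants to know where it goes and how fast. Fort and Pagès [4] proved that, for a class of log-concave distributions on $[0,1]$, every ordered equilibrium is stable. Their argument determines the sign of the stability exponent but not its size. The size matters, because it decides which step sequences give the normal rate of convergence. This paper determines it up to absolute constants for the neighborhood functions in common use, and bounds it from below for all the others.

THE MODEL. The stimuli $(\omega^t)_{t\ge1}$ are i.i.d. with distribution $\mu$ and distribution function $F$. The measure $\mu$ has a *log-concave* density: $f=e^{-V}$ on an interval $I=(\alpha,\beta)$, bounded or not, with $V$ convex, and $f=0$ elsewhere. There are $n\ge2$ units. The neighborhood function $\sigma:\mathbb N\to[0,1]$ is *nonincreasing*, with $\sigma(0)=1$ and the convention $\sigma(k)=0$ for $k\geq n$. These assumptions hold throughout. For $0\le p<n$ put

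$$w_p:=\sigma(p)-\sigma(p+1),\qquad q_p:=p+1 .$$

The $w_p$ are nonnegative and sum to $1$. The results are expressed through

$$M:=\sum_p w_pq_p^3=\sum_{k=0}^{n-1}(3k^2+3k+1)\sigma(k),\qquad \eta:=\frac M{n^3}\in[n^{-3},1].$$

THE ALGORITHM. Let $F_n^+:=\{x\in I^n: x_1<\dots<x_n\}$ and fix $X^0\in F_n^+$. If $i^{t+1}$ is the index of the weight nearest to $\omega^{t+1}$, then

$$X_j^{t+1}=X_j^t-\varepsilon_{t+1}\,\sigma(|i^{t+1}-j|)\,(X_j^t-\omega^{t+1}),\qquad 1\le j\le n,$$

where $\varepsilon_t\in(0,1)$, $\sum\varepsilon_t=\infty$ and $\sum\varepsilon_t^2<\infty$.

For a nondecreasing vector $x$, set $y_k:=(x_k+x_{k+1})/2$ if $1\le k<n$, $y_k:=-\infty$ if $k\le0$ and $y_k:=+\infty$ if $k\ge n$. Define the *windows* of unit $i$ and their average indicator by

$$W_{i,p}:=(y_{i-p-1},\,y_{i+p}),\qquad \chi_i:=\sum_pw_p\mathbf 1_{W_{i,p}}.$$

Then $\chi_i=\sigma(|i-k|)$ on the Voronoï cell $(y_{k-1},y_k)$. The algorithm reads $X^{t+1}=X^t-\varepsilon_{t+1}H(X^t,\omega^{t+1})$ with $H_i(x,\omega):=\chi_i(\omega)(x_i-\omega)$. Its ODE is

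$$\dot x=-h(x),\qquad h_i(x):=\sum_pw_p\int_{W_{i,p}}(x_i-\omega)f(\omega)\,d\omega. \tag{1}$$

At a zero $x^*$ of $h$, the *stability exponent* $\lambda$ is the smallest real part of an eigenvalue of $\nabla h(x^*)$.

EARLIER WORK AND PRESENT RESULTS. The following is known when $I=(0,1)$.

*Conditional convergence.* Suppose that $f$ is continuous on $[0,1]$, and that $\log f$ is strictly concave or $f(0)+f(1)>0$. Under a condition $(\mathscr S)$, which forces $\sigma(3)<1$, Theorem 2 of [4] and its proof give $\lambda>0$ at every equilibrium. Convergence in the conditional sense of Kushner and Clark [10] follows.

*Almost sure convergence.* Under essentially the same assumption on $f$, Benaïm, Fort and Pagès [1] proved uniqueness of the equilibrium and a.s. convergence, provided that $\sigma(k+1)<\sigma(k)$ for some $k<(n-1)/2$. See also Sadeghi [13] and the survey [2, Theorem 2]. These works use the fact that (1) is a cooperative system.

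*Size of $\lambda$.* For uniform stimuli and no neighbor, $\lambda=n^{-1}\sin^2(\pi/2n)$. For uniform stimuli with neighbors, [4, Section 2.2] gives a trace estimate, which is an upper bound of order $r/n$ for width $r$. Ritter and Schulten [12] studied the linearized dynamics for uniform stimuli by physical methods. De Bodt, Cottrell, Letrémy and Verleysen [3] observed in simulations that neighbors speed up convergence. We know of no earlier quantitative lower bound for general $f$ and $\sigma$.

The main result, Theorem 2, is the estimate

$$c\,\sigma(1)\,\frac{M}{n^3}\ \le\ \lambda\ \le\ C\,\frac M{n^3},$$

with constants independent of $n$, $\sigma$ and $\mu$. The lower bound needs no further assumption. The upper bound needs a tail condition on $\sigma$, which the step, exponential and Gaussian neighborhood functions satisfy. To state this in full generality, we first prove uniqueness and a.s. convergence without the above restrictions on $I$, $f$ and $\sigma$ (Theorem 1). Theorem 3 gives the resulting rates of convergence.

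Section 1 deals with the equilibrium and a.s. convergence, Section 2 with the exponent $\lambda$, and Section 3 with rates. Section 4 lists what remains open. One technical construction is carried out in the Appendix.

The inner product is written $(\cdot\,|\,\cdot)$, and $\mathbf 1:=(1,\dots,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Where a function has a corner, its derivative is taken on the right. We often omit $d\omega$.

## 1. The equilibrium point and a.s. convergence

An affine change of the stimuli conjugates the algorithm and preserves $\lambda$. So we assume that $\sup f=1$, and that $f$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. "By symmetry" refers to the reflection $\omega\mapsto-\omega$, $i\mapsto n+1-i$. For an interval $K$ put $U(K):=\int_Kf^{1/3}$, so that $U(K)\ge\mu(K)$. We collect some standard facts.

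**LEMMA 1.** (a) *On $I$, one has $f(z)\ge1-F(z)$ for $z\ge0$, $f(z)\ge F(z)$ for $z\le0$, and $-f/F\le V'\le f/(1-F)$. Moreover $|V'(z)|\ge1/2$ for $|z|\ge2$.*

(b) *If $g$ is log-concave, $g(z)>0$ and $K$ is an interval with endpoint $z$, then $\int_K|\omega-z|\,g\le(\int_Kg)^2/g(z)$.*

(c) *A log-concave probability density $g$ with mean $z$ satisfies $\sup g\le e\,g(z)$.*

(d) *For every interval $K$ and every real $z$,*

$$U(K)^3\le27\mu(K),\qquad U(K)^3\le324\int_K\min(|\omega-z|,1)^2f .$$

PROOF. (a) By symmetry we treat one side. Since $1-F$ is log-concave, $f/(1-F)$ is nondecreasing, and so it is at least $1$ to the right of $0$. If $V'(z)>0$, convexity gives $1-F(z)\le f(z)/V'(z)$. If $z\ge2$ and $V'(z)<1/2$, then $\mu([0,2])\ge2(1-e^{-1})>1$, which is absurd.

(b) Let $K=(z,z')$ with $0<\int_Kg<\infty$. The function $G(t):=\int_t^{z'}g$ is log-concave, so $G(t)\le G(z)e^{-g(z)(t-z)/G(z)}$. Integrate in $t$.

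(c) This is the one-dimensional case of an inequality of Fradelizi [5].

(d) Let $G:=\sup_Kf>0$ be approached at $z_0$, and put $\ell:=\mu(K)/G$. By (a), $\ell\le1$. Integrating $G^{2/3}f(z_0+t)^{1/3}\le f(z_0+t/3)$ gives $U(K)^3\le27G\ell^3\le27\mu(K)$. If $K$ lies on one side of $z$, then $\int_K\min(|\omega-z|,1)^2f\ge G\ell^3/3$, because $f\le G$ on $K$. In general, split $K$ at $z$ and use $(u+v)^3\le4(u^3+v^3)$. □

If $\omega<y_j$, an update with step $\varepsilon\le1$ turns the gap $x_{j+1}-x_j$ into

$$(1-\varepsilon\chi_j)(x_{j+1}-x_j)+\varepsilon(\chi_j-\chi_{j+1})(x_{j+1}-\omega).$$

Both terms are nonnegative, and the case $\omega>y_j$ is symmetric. Hence, as in [4], the algorithm stays in $F_n^+$, and $\mathrm{Id}-\varepsilon h$ maps the closed convex set $\overline{F_n^+}$ into itself. Since $h$ is locally Lipschitz with linear growth, (1) defines a semiflow on $\overline{F_n^+}$.

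### 1.1. Existence

The support may be unbounded, so we begin with a confinement estimate. Let $G:=2n+2$ and

$$\Phi(x):=\sum_k(x_k-kG)_+^2+\sum_k\big(-x_k-(n+1-k)G\big)_+^2 .$$

**LEMMA 2.** *Let $x\in\overline{F_n^+}$. If $x_j\ge G$, and if $j=1$ or $x_j-x_{j-1}\ge G$, then $h_j(x)\ge n(1-F(x_j))$. Moreover $(\nabla\Phi(x)\,|\,h(x))\ge0$.*

PROOF. By Lemma 1(a) and (b), $\int_z^\infty(\omega-z)f\le1-F(z)$ for $z\ge0$. With $z:=x_j-G/2$, every window of $j$ contains $(z,x_j)$. Therefore

$$h_j(x)\ge\int_z^\infty(x_j-\omega)f\ge(G/2-1)(1-F(z))\ge n(1-F(x_j)).$$

Now suppose that $x_k>kG$, and let $j\le k$ maximize $x_j-jG$. The first claim applies to $j$, while $h_k(x)\ge-(1-F(x_k))\ge-(1-F(x_j))$. Thus

$$(x_k-kG)\,h_k(x)\ge-\tfrac1n(x_j-jG)\,h_j(x),\qquad h_j(x)\geq 0.$$

So each negative term of $\sum_k(x_k-kG)_+h_k(x)$ is compensated by a fraction $1/n$ of a positive term, and the sum is nonnegative. The other half of $\Phi$ is handled by symmetry. □

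**PROPOSITION 3.** *The function $h$ has a zero in $\overline{F_n^+}$. At any such zero $x$, and for every $i$,*

$$P_i:=\int_{x_i}^\infty(\omega-x_i)\chi_if=\int_{-\infty}^{x_i}(x_i-\omega)\chi_if>0 .$$

*In particular, $x_i\in I$.*

PROOF. Project each coordinate $x_k-h_k(x)$ onto $[-(n+1-k)G,\,kG]$. This defines a continuous self-map of the nonempty compact convex set $\overline{F_n^+}\cap\{\Phi=0\}$. Let $x$ be a Brouwer fixed point. If $h_k(x)<0$, then $x_k=kG$, and $x_{k-1}\le(k-1)G$ when $k>1$. This contradicts Lemma 2. By symmetry, $h(x)=0$.

Suppose that $P_i=0$ at some zero $x$. By symmetry we may assume $x_i>\alpha$. Let $j$ be the least index with $x_j=x_i$. On $(x_i,\infty)$ we have $\chi_j\le\chi_i$, so $P_j=0$. But $\chi_j=1$ on $(y_{j-1},x_j)$, which has positive mass, so $P_j>0$. □

### 1.2. Uniqueness and convergence

**THEOREM 1.** *The function $h$ has exactly one zero $x^*$ in $\overline{F_n^+}$. It is globally asymptotically stable for (1), and $X^t\to x^*$ a.s. for every $X^0\in F_n^+$.*

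The proof compares $x$ with a translate of $x^*$. It combines the cooperative structure used in [1, 13] with the effect of a translation on a log-concave barycenter, an idea familiar from scalar quantization (Trushkin [14], Kieffer [8]).

**LEMMA 4.** *Let $x,x^*\in\overline{F_n^+}$ with $h(x^*)=0$ and $\delta:=\max_i(x_i-x_i^*)>0$. Let $S$ be the set of maximizing indices. Then $h_i(x)\ge0$ for all $i\in S$, with strict inequality for at least one of them.*

PROOF. Stars refer to $x^*$. Let $i\in S$ and $r_i:=f(x_i^*+\delta)/f(x_i^*)$. We have $y_k\le y_k^*+\delta$ for $1\le k<n$. Comparing $x$ with $x^*+\delta\mathbf 1$ and using $h_i(x^*)=0$, we get

$$h_i(x)=\sum_pw_p\sum_{k}\int_{y_k}^{y_k^*+\delta}|\omega-x_i|f+\int\chi_i^*(\omega)(x_i^*-\omega)\big[f(\omega+\delta)-r_if(\omega)\big]d\omega, \tag{2}$$

where $k$ runs over $\{i-p-1,i+p\}\cap[1,n-1]$. The last integrand is nonnegative by log-concavity, so $h_i(x)\ge0$.

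Assume that $h_i(x)=0$ for all $i\in S$, and let $p$ be the largest index with $w_p>0$. For $i\in S$ we then have $f(\cdot+\delta)=r_if$ a.e. on $W^*_{i,p}$. By Proposition 3, this window contains a neighborhood of $x_i^*$. Just to the left of $x_i^*$ we have $\alpha<\omega+\delta<x_i\le\beta$, so $r_i>0$. It follows that $y_k^*+\delta\le\beta$ at each finite endpoint $y^*_k$ of the window.

The corresponding integral in (2) vanishes, so $y_k=y_k^*+\delta$, that is, $k,k+1\in S$. Hence $S$ contains a whole residue class modulo $p+1$ in $\{1,\dots,n\}$. The windows $W^*_{j,p}$ of this class cover $\mathbb R$ up to a finite set.

Consequently $I-\delta=I$, so $I=\mathbb R$. The continuous function $f(\cdot+\delta)/f$ takes finitely many values and is therefore constant. By integration the constant is $1$. Then $f$ is periodic, which is impossible. □

PROOF OF THEOREM 1. Fix a zero $x^*$. By Lemma 4 and its mirror image, there is no other zero, and $\|x(\cdot)-x^*\|_\infty$ is nonincreasing along solutions of (1).

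Call a nonempty compact set $L\subset\overline{F_n^+}$ *invariant* if each of its points lies on an $L$-valued solution defined on all of $\mathbb R$. Suppose that $\max_{x\in L}\max_i(x_i-x_i^*)$ is positive and attained at $x$. For each $i\in S$, the $i$th coordinate of the solution through $x$ is maximal at $x$, so $h_i(x)=0$. This contradicts Lemma 4. By symmetry, $L=\{x^*\}$. Applied to the limit set of a solution, this proves global attraction.

The gradient of $\Phi$ is Lipschitz, and $\mathbb E\|H(x,\omega^1)\|^2=O(1+\Phi(x))$. So Lemma 2 gives a constant $D$ such that

$$\mathbb E\big[1+\Phi(X^{t+1})\,\big|\,X^0,\dots,X^t\big]\le(1+D\varepsilon_{t+1}^2)\big(1+\Phi(X^t)\big).$$

Hence $\sup_t\mathbb E\|X^t\|^2<\infty$, and $(X^t)$ is a.s. bounded by supermartingale convergence. The martingale $\sum_t\varepsilon_{t+1}(H(X^t,\omega^{t+1})-h(X^t))$ is then bounded in $L^2$ and converges a.s.

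We conclude by the compactness argument of [10]. Interpolate $(X^t)$ on the time scale $\sum_{s\le t}\varepsilon_s$. By the Arzelà–Ascoli theorem, the time shifts of this path are a.s. relatively compact for locally uniform convergence. Their limits at infinity solve (1), because the tails of the martingale vanish. So the limit set of $(X^t)$ is invariant, and it equals $\{x^*\}$. □

REMARK. Under the assumptions of [4], Proposition 3 there shows that the components of $x^*$ are distinct. In general they may coincide, as when $\sigma(n-1)=1$. Nothing below requires them to be distinct.

## 2. The order of the stability exponent

In this section we write $x$ for $x^*$, and all windows are those of $x^*$. Formula (1), read with oriented integrals, defines $h$ on a full neighborhood of $x$. There $h$ has a Lipschitz derivative, because the finite $y_k$ lie in $I$. Put $J:=\nabla h(x)$.

**THEOREM 2.** *There are absolute constants $c,C,A>0$ such that the following holds for every $n$, every log-concave $\mu$ and every nonincreasing $\sigma$.*

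(a) *One has $\lambda\ge c\,\sigma(1)\,\eta$.*

(b) *If $\sigma(2k)\le\sigma(k)^2$ for all $k$, or if $\sigma(\lfloor n/A\rfloor)\le\eta/A$, then $\lambda\le C\eta$.*

APPLICATIONS AND REMARKS. Let $\sigma(k)$ be $\mathbf 1_{\{k\le r\}}$, $e^{-k/r}$ or $e^{-k^2/2r^2}$, with $1\le r\le n$. Then $\sigma(1)\ge1/e$, $\sigma(2k)\le\sigma(k)^2$, and $M$ is of order $r^3$. So, for every log-concave distribution,

$$c\,(r/n)^3\le\lambda\le C\,(r/n)^3. \tag{3}$$

For a fixed $\sigma$ with $\sum k^2\sigma(k)<\infty$, one has $k^3\sigma(k)\to0$. The second condition in (b) then holds for all large $n$.

The factor $\sigma(1)$ cannot be omitted in (a). Take $f(\omega)=e^{-2|\omega|}$, $\sigma(1)=0$ and $n$ even. By symmetry $y_{n/2}=0$, and formula (5) below with $\varphi=1$ gives $J\mathbf 1=0$.

The proof has three parts. We first express $J$ through nonnegative kernels $T_i$. We then show that every $T_i$ has mass at least $c\eta$ near $x_i$. This is the main difficulty, since $x^*$ is not explicit and some units lie far in the tails. Finally we apply $J$ to suitable test vectors.

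### 2.1. The linearized mean field

Let $\zeta_i:=\int\chi_if\le1$. Differentiating (1) gives

$$(Jv)_i=\zeta_iv_i-\sum_pw_p\sum_k|y_k-x_i|\,f(y_k)\,\frac{v_k+v_{k+1}}2, \tag{4}$$

with $k$ as in (2). The matrix $\mathrm{Id}-J$ has nonnegative entries. By Perron–Frobenius theory its spectral radius is $1-\lambda$. Hence:

- $\lambda\le1$, and $\lambda$ is an eigenvalue of $J$ with a left eigenvector $u\ge0$, $\|u\|=1$;
- if $v\ge0$, $v\ne0$ and $Jv\le\kappa v$ componentwise, then $\lambda\le\kappa$.

Define

$$T_i(z):=\int_z^\infty(\omega-x_i)\chi_if=\int_{-\infty}^z(x_i-\omega)\chi_if .$$

This function is nonnegative and vanishes outside $I$. It is nondecreasing up to $x_i$, where it equals $P_i$, and nonincreasing afterwards.

A *test function* is a locally Lipschitz function $\varphi\ge0$ on $I$ such that $\varphi(z)$, $\varphi'(z)$ and the total variation of $\varphi'$ between $x_1$ and $z$ are $O(e^{|z|/4})$. Let $\mathcal L_i\varphi$ be the right-hand side of (4) with $v_i$ replaced by $\varphi(x_i)$ and $(v_k+v_{k+1})/2$ replaced by $\varphi(y_k)$.

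**LEMMA 5.** *There are functions $S_i$ with $0\le S_i\le T_i$ such that, for every test function,*

$$\mathcal L_i\varphi\ge\int_IT_i\,d(\varphi V'-\varphi')-\int_IS_i\,d\varphi'. \tag{5}$$

*Equality holds if $I=\mathbb R$ or if $\varphi$ has compact support in $I$. In particular, $J\mathbf 1\ge0$ and $\lambda\ge0$.*

PROOF. By Lemma 1(a), $f(z)=O(e^{-|z|/2})$. Since $f$ is monotone on each side of $0$, all the integrals below converge absolutely. With $\psi:=\varphi V'-\varphi'$,

$$\big((\omega-x_i)f\varphi\big)'=f\varphi-(\omega-x_i)f\psi .$$

Integrate over $W_{i,p}\cap I$ and average in $p$. An endpoint $y_k\in I$ contributes $|y_k-x_i|f(y_k)\varphi(y_k)$. An endpoint of $I$ contributes a nonnegative term, which is zero in the two stated cases. Thus

$$\mathcal L_i\varphi\ge\int(\omega-x_i)\psi\,\chi_if-\int\big(\varphi-\varphi(x_i)\big)\chi_if .$$

Since $\int(\omega-x_i)\chi_if=0$, we may subtract $\psi(x_i)$ from $\psi$ in the first integral, and $\varphi'(x_i)(\omega-x_i)$ from $\varphi$ in the second. Fubini's theorem then gives (5), with

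$$S_i(z):=\int(\omega-z)_+\chi_if\quad(z\ge x_i),\qquad S_i(z):=\int(z-\omega)_+\chi_if\quad(z\le x_i).$$

For $\varphi=1$ we get $(J\mathbf 1)_i\ge\int T_i\,dV'\ge0$. Pairing with $u$ gives $\lambda\ge0$. □

The next lemma will control the difference between $\mathcal L_i$ and the $i$th row of $J$.

**LEMMA 6.** (a) *For $1\le k<n$, one has $|V-V(y_k)|\le1$ on $[x_k,x_{k+1}]$.*

(b) *If $z\in[y_{j-1},y_j]\cap[x_1,x_n]$, then $\sigma(1)\,\zeta_j\,|z-x_j|\le50\,T_j(z)$.*

PROOF. (a) Assume that $d:=y_k-x_k>0$. The point $x_{k+1}$ is the barycenter of $\chi_{k+1}f$. Restricting this function to $(y_k,\infty)$ moves the barycenter to the right. So does removing the factor $\chi_{k+1}$, which is nonincreasing there. By Lemma 1(c) and log-concavity, $f\ge f(y_k)/e$ on $[y_k,x_{k+1}]$. By symmetry the same holds on $[x_k,y_k]$. Convexity of $V$ then gives

$$f(y_k+t)\le f(y_k)e^{|t|/d}\qquad\text{for all }t. \tag{6}$$

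(b) By symmetry let $x_j<z\le y_j$ with $j<n$. Put $d:=y_j-x_j$ and $f_0:=f(y_j)$. On $(y_j,x_{j+1})$ we have $\chi_j=\sigma(1)$, so $T_j(y_j)\ge\sigma(1)f_0d^2/e$. By (6), $P_j\le T_j(y_j)+ef_0d^2/2$, and

$$\zeta_jd\le d\,\mu([x_j-d,x_j+d])+2P_j\le(2e^2+e)f_0d^2+2T_j(y_j).$$

Hence $\sigma(1)\zeta_jd\le(2e^3+e^2+2)\,T_j(y_j)\le50\,T_j(z)$. □

### 2.2. A lower bound for the windows of every unit

**PROPOSITION 7.** *For every $i$,*

$$\sum_pw_p\,U(W_{i,p})^3\ge c\,\eta .$$

By Fubini's theorem and Lemma 1(d), this implies

$$\int_{x_i-1}^{x_i+1}T_i(z)\,dz\ \ge\int\min(|\omega-x_i|,1)^2\chi_if\ \ge\ c\,\eta. \tag{7}$$

For optimal quantizers, which correspond to $\sigma(1)=0$, bounds on individual cells were obtained by Graf, Luschgy and Pagès [6] from optimality. With neighbors, $h$ is in general not a gradient. We use instead the method of touching by a barrier, borrowed from elliptic equations. The barrier is suggested by Ritter's formal computation [11], according to which the density of the weights is a power of $f$ with exponent at least $1/3$.

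Let $\tilde f(\omega):=\sup_{z\ge\omega}f(z)=:e^{-\tilde V(\omega)}$. This function is log-concave and nonincreasing. It equals $1$ on $(-\infty,0)$ and $f$ on $(0,\infty)$. Put $\theta:=\tilde V'$ on $(-\infty,\beta)$ and $\theta:=+\infty$ elsewhere. The following change of variable is constructed in the Appendix.

**LEMMA 8.** *For every $s>0$ there is a convex increasing $C^1$ bijection $Z$ of $\mathbb R$, with inverse $N$, that has the following properties.*

(i) *$Z(t)=st$ for $t\le0$, the function $\log Z'$ is $\frac13$-Lipschitz, $Z'^3\tilde f(Z)\le s^3$, and $\Lambda:=Z'^2\tilde f(Z)$ is nonincreasing.*

(ii) *For all $K\ge1$ and $\omega<\beta$, $\ N'(\omega)\le e^{2K}s^{-1}\tilde f(\omega)^{1/3}+\theta(\omega)/K$.*

(iii) *Let $0<a\le1$, $Z(\tau)<\beta$ and $z_j:=Z(\tau+aj)$. For every integer $p\ge0$,*

$$R_p^+:=\int_{z_0}^{(z_p+z_{p+1})/2}(\omega-z_0)\tilde f\ \le\ R_p^-:=\int_{(z_{-p}+z_{-p-1})/2}^{z_0}(z_0-\omega)\tilde f .$$

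PROOF OF PROPOSITION 7. Take $s:=10^{-4}/n$. Choose absolute constants $K$ large and then $\varepsilon>0$ small, so that

$$\kappa:=12\cdot10^4e^{2K}\varepsilon+2/K\le10^{-5}.$$

Suppose, for a contradiction, that

$$\sum_pw_p\big(nU(W_{i,p})\big)^3\le\varepsilon^3M. \tag{8}$$

By symmetry we may assume $F(x_i)\ge1/2$. We will find an index $l<i$ with $h_l(x)>0$.

*Step 1 (comparison of $f$ and $\tilde f$).* Define $\xi$ by $F(\xi)=1/4$, and put $\Psi:=f/\tilde f$ on $[\xi,\beta)$. To the right of $0$, $\Psi=1$. To the left of $0$, $\Psi=f$ and $Z$ is linear. So Lemma 1(a) gives

$$\tfrac14\le\Psi\le1,\qquad \log\Psi\circ Z\ \text{ is $4s$-Lipschitz}. \tag{9}$$

The interval from $\xi$ to the median has length at least $1/4$. On it $\tilde f\ge1/2$, so $N'\ge1/(2s)$ by Lemma 8(i). Therefore

$$N(x_i)-N(\xi)\ge1/(8s)\ge2n. \tag{10}$$

*Step 2 (the weights are crowded near $i$).* Choose $m$ such that both $\sum_{p\le m}w_pq_p^3$ and $\sum_{p\ge m}w_pq_p^3$ are at least $M/2$. By (8), there is an integer $Q\in[m+1,n]$ with $U(W_{i,Q-1})\le2\varepsilon Q/n$. This window has mass less than $1/2$, so $i-Q\ge1$.

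Lemma 6(a), applied on $[x_{i-Q},x_{i-Q+1}]$, gives

$$U([x_{i-Q},x_i])\le(1+e^{2/3})\,U(W_{i,Q-1})\le6\varepsilon Q/n .$$

In particular $x_{i-Q}\ge\xi$, so $\tilde f^{1/3}\le2f^{1/3}$ to the right of $x_{i-Q}$. Lemma 6(a) also gives $\tilde V(x_i)-\tilde V(x_{i-Q})\le2Q$. Integrating Lemma 8(ii), we obtain

$$N(x_i)-N(x_{i-Q})\le\kappa Q. \tag{11}$$

To the right of $x_i$, define

$$o_p:=\frac{N'(x_i)}{\tilde f(x_i)}\int_{x_i}^{y_{i+p}}\tilde f .$$

The integral is at most $\tilde f(x_i)/\theta(x_i)$, and also at most $2\tilde f(x_i)^{2/3}U(W_{i,p})$. So Lemma 8(ii) gives $o_p\le2\cdot10^4e^{2K}nU(W_{i,p})+1/K$. By (8), Minkowski's inequality and $M\geq1$, we get $\sum_pw_po_p^3\le\kappa^3M$.

For real $t\ge0$ set

$$E(t):=\frac1M\sum_{p\ge t}w_p(q_po_p+o_p^2).$$

This function is nonincreasing. By Hölder's inequality,

$$\int_0^\infty E\le\frac1M\sum_pw_p(q_p^2o_p+q_po_p^2)\le\kappa+\kappa^2\le2\kappa .$$

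*Step 3 (the contact point).* Define a convex function $\Gamma$ on $[0,2n]$ by

$$\Gamma(0)=0,\qquad\Gamma'(0)=\tfrac12,\qquad\Gamma''(t)=\frac1{8n}+576\,E(t/5).$$

Then $\frac12\le\Gamma'\le\frac34+5760\kappa\le1$. Let $l\in\{1,\dots,i\}$ maximize $N(x_l)+\Gamma(i-l)$, and put

$$k:=i-l,\qquad\tau:=N(x_l),\qquad a:=\Gamma'(k).$$

Comparison with the index $i$ gives $\tau\ge N(x_i)-k$. Comparison with $i-Q$, together with (11), gives $k\ge\Gamma(k)\ge Q/2-\kappa Q\ge Q/4$.

For $-n\le j\le k$ let $t_j:=\tau+\Gamma(k)-\Gamma(k-j)$. Convexity and maximality give

$$t_j\le\tau+aj,\qquad\text{and}\qquad N(x_{l+j})\le t_j\quad\text{if }l+j\ge1. \tag{12}$$

Put $e_p:=\tau-aq_p-t_{-q_p}=\Gamma(k+q_p)-\Gamma(k)-aq_p\ge0$. If $p\le m$, then $k+q_p\le5k$, so $\Gamma''\ge1/(8n)+576E(k)$ on $[k,k+q_p]$. Consequently

$$\sum_pw_pq_pe_p\ge\frac M4\Big(\frac1{8n}+576\,E(k)\Big). \tag{13}$$

*Step 4 (the sign of $h_l$).* We use the notation of Lemma 8(iii), so $z_0=x_l$, and we put $\Lambda_0:=\Lambda(\tau)>0$. Since $Z$ is convex and $\Lambda$ is nonincreasing,

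$$|Z(t)-x_l|\,\tilde f(Z(t))\,Z'(t)\ \begin{cases}\le\Lambda_0\,|t-\tau|,&t\ge\tau,\\ \ge\Lambda_0\,|t-\tau|,&t\le\tau.\end{cases} \tag{14}$$

Fix $p$ and write $q$ for $q_p$. By (14), $R_p^+\le\Lambda_0q^2/2$.

Consider first the right half of $W_{l,p}$. If $p<k$, then $y_{l+p}\le(z_p+z_{p+1})/2$ by (12). If $p\ge k$, then $x_i\le z_p$, and the part of the window beyond $x_i$ lies in $(x_i,y_{i+p})$. In that case $x_i-x_l\le k/N'(x_i)\le q/N'(x_i)$, and Lemma 1(b) gives

$$\int_{x_i}^{y_{i+p}}(\omega-x_l)\tilde f\le\Lambda(N(x_i))\,(qo_p+o_p^2)\le\Lambda_0(qo_p+o_p^2).$$

In both cases, (9) yields

$$\frac1{\Psi(x_l)}\int_{x_l}^{y_{l+p}}(\omega-x_l)f\le e^{4sq}R_p^++4\Lambda_0(qo_p+o_p^2)\mathbf 1_{\{p\ge k\}}. \tag{15}$$

For the left half, put $y':=(Z(t_{-p})+Z(t_{-q}))/2$ and $y'':=(z_{-p}+z_{-q})/2$. By (12), $y_{l-q}\le y'\le y''$. This also holds when $y_{l-q}=-\infty$.

On the strip $|t-t'|\le1$, both partial derivatives of $N\big((Z(t)+Z(t'))/2\big)$ are at least $e^{-1/3}/2\ge1/3$, by Lemma 8(i). Hence

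$$N(y'')-N(y')\ge e_p/3,\qquad\tau-N(y'')\ge ap+a/3\ge q/6 .$$

By (14), $\int_{y'}^{y''}(x_l-\omega)\tilde f\ge\Lambda_0qe_p/18$. Moreover $N(y')\ge t_{-q}\ge\tau-q\ge N(\xi)$ by (10), so (9) applies on $[y',x_l]$. Thus

$$\frac1{\Psi(x_l)}\int_{y_{l-q}}^{x_l}(x_l-\omega)f\ge e^{-4sq}\Big(R_p^-+\frac{\Lambda_0qe_p}{18}\Big). \tag{16}$$

Subtract (15) from (16) and average in $p$. We have $R_p^-\ge R_p^+$, $e^{-4sq}\ge1/2$ and $e^{4sq}-e^{-4sq}\le10sq$. Together with (13), this gives

$$\frac{h_l(x)}{\Psi(x_l)\Lambda_0}\ge\frac1{36}\sum_pw_pq_pe_p-5sM-4ME(k)\ge\frac Mn\Big(\frac1{1152}-\frac5{10^4}\Big)>0 .$$

This contradicts $h(x)=0$. So (8) is false, and the proposition holds with $c=\varepsilon^3$. □

### 2.3. Proof of Theorem 2(a)

Since $\lambda\ge0$, we may assume $\sigma(1)>0$. Write $[z]_b$ for the projection of $z$ onto $[-b,b]$, and set

$$\gamma:=\frac{\sigma(1)}{2000},\qquad\rho(z):=\gamma\Big([V'(z)]_{1/2}-\tfrac18[z]_2\Big),\qquad\varphi(z):=\exp\int_0^z\rho .$$

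Then $|\rho|\le\gamma$, and $\varphi$ is a test function. We have $d\varphi'=\pi_+-\pi_-$, where

$$\pi_+:=\varphi\,\big(\gamma\,d[V']_{1/2}+\rho^2dz\big),\qquad\pi_-:=\tfrac\gamma8\,\varphi\,\mathbf 1_{\{|z|<2\}}dz$$

are nonnegative measures. To compensate for the convex part of $\varphi$, define

$$v_j:=\varphi(x_j)-\delta_j,\qquad\delta_j:=\int_{[y_{j-1},y_j]\cap[x_1,x_n]}|z-x_j|\,\pi_+(dz).$$

For $1\le k<n$,

$$\varphi(x_k)+\varphi(x_{k+1})-2\varphi(y_k)=\int_{[x_k,x_{k+1}]}\min(z-x_k,\,x_{k+1}-z)\,d\varphi'(z)\le\delta_k+\delta_{k+1}.$$

So $(v_k+v_{k+1})/2\le\varphi(y_k)$, and therefore $(Jv)_i\ge\mathcal L_i\varphi-\zeta_i\delta_i$. Lemmas 5 and 6(b) now give

$$(Jv)_i\ge\int_IT_i\,\Big(\varphi\,dV'+\varphi\rho V'\,dz+\pi_--\frac{52}{\sigma(1)}\pi_+\Big).$$

By the choice of $\gamma$, the last measure satisfies $\frac{52}{\sigma(1)}\pi_+\le\frac1{32}\varphi\,(dV'+\gamma\,dz)$. Next,

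$$\rho V'\ge\gamma\,|V'|\,\big(\min(|V'|,\tfrac12)-\tfrac14\big).$$

The right-hand side is always at least $-\gamma/64$. For $|z|\ge2$ it is at least $\gamma/8$, by Lemma 1(a). Hence $\varphi\rho V'dz+\pi_-\ge\frac7{64}\gamma\varphi\,dz$ on $I$.

Since $\varphi\ge\varphi(x_i)/2$ within distance $1$ of $x_i$, (7) yields

$$(Jv)_i\ge\frac\gamma{16}\int_IT_i\varphi\,dz\ge c\,\sigma(1)\,\eta\,\varphi(x_i).$$

Finally, $\lambda\ge0$ and $v_i\le\varphi(x_i)$, so

$$\lambda\sum_iu_i\varphi(x_i)\ge\lambda\,(u|v)=(u|Jv)\ge c\,\sigma(1)\,\eta\sum_iu_i\varphi(x_i).\qquad\square$$

### 2.4. Proof of Theorem 2(b)

Assume first that $\sigma(p_0)\le\eta/A$, where $p_0:=\lfloor n/A\rfloor$. The constant $A\ge12$ will be taken large, and the other constants do not depend on it. Since $\sigma(p_0)<1$, we have $n\ge A$. We use twice the fact that a finite family of integer intervals has a subfamily with the same union that covers no point more than twice.

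*Step 1 (the central units lie in the bulk).* We have $U(\mathbb R)^3\le27$ and $\sum_{p\ge p_0}w_p\le\eta/A$. So, for large $A$, Proposition 7 remains true with the sum restricted to $p<p_0$ and $c$ halved. Each $i$ therefore has some $p(i)<p_0$ with $U(W_{i,p(i)})\ge c\,q_{p(i)}/n$.

Apply the covering fact to the intervals $[i-p(i),i+p(i)]$, $i\le n/4$. The corresponding windows lie to the left of $x_j$ whenever $j\ge n/3$. So $U((-\infty,x_j))\ge c$ for such $j$. By Lemma 1(d) and symmetry, there is an absolute constant $c_1>0$ such that

$$x_j\in B:=\{2c_1\le F\le1-2c_1\}\qquad\text{for }n/3\le j\le2n/3 .$$

Call an index $j$ in this range *good* if

$$\mu(W_{i,p})\le16(2p+1)/n\qquad\text{whenever }|i-j|\le p. \tag{17}$$

By the covering fact, at most $n/8$ indices violate (17). So at least $n/8$ indices are good.

*Step 2 (a test function).* Let $B':=\{c_1\le F\le1-c_1\}=[\alpha',\beta']$. On $B'$, Lemma 1(a) gives $f\ge c_1$ and $|V'|\le1/c_1$. The length of $B'$ is at most $1/c_1$, and $B$ is at distance at least $c_1$ from its endpoints. Define $\varphi_\pm$ on $B'$ by

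$$\begin{aligned}\varphi_-'&=(V'+1/c_1)\varphi_-+(z-\alpha'),&\varphi_-(\alpha')&=0,\\ \varphi_+'&=(V'-1/c_1)\varphi_+-(\beta'-z),&\varphi_+(\beta')&=0.\end{aligned}$$

These functions are nonnegative, monotone, $C$-Lipschitz and at least $c_1^2/2$ on $B$. The equations show that they are convex and that $d(\varphi_\pm V'-\varphi_\pm')\le-dz$.

Let $\langle\cdot\rangle$ denote the average over good $j$. Set $\varphi:=0$ outside $B'$ and

$$\varphi:=\Big\langle\min\Big(\frac{\varphi_-}{\varphi_-(x_j)},\frac{\varphi_+}{\varphi_+(x_j)}\Big)\Big\rangle\quad\text{on }B'.$$

Each function in the average is convex on both sides of $x_j$, and its derivative has a bounded jump at $x_j$. So $\varphi$ is $C$-Lipschitz and convex between consecutive weights. Also $\varphi\ge3c_2$ on $B$, for an absolute constant $c_2>0$.

Put $v_i^0:=\varphi(x_i)$. By convexity between weights, $(Jv^0)_i\le\mathcal L_i\varphi$. The equality case of Lemma 5 gives

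$$(Jv^0)_i\le C\,\langle T_i(x_j)\rangle-c\int_{B'}T_i\,dz. \tag{18}$$

Let $x_i\in B'$. To compute $T_i(x_j)$, use the first expression of $T_i$ if $j\ge i$, and the second if $j<i$. A window $W_{i,p}$ contributes only if $|i-j|\le p$. Its contribution is at most $w_p\,\mu(W_{i,p})^2/c_1$, by Lemma 1(b). By (17),

$$\langle T_i(x_j)\rangle\le\frac Cn\sum_pw_p(2p+1)\Big(\frac{2p+1}n\Big)^2\le C\eta. \tag{19}$$

*Step 3 (conclusion).* Let $v_i:=(v_i^0-c_2)_+$. This is a nonzero vector, and we check that $Jv\le C\eta v$. If $v_i=0$, then $(Jv)_i\le0$ by (4). If $v_i>0$, then (4) and $J\mathbf 1\ge0$ give

$$(Jv)_i\le\big(J(v^0-c_2\mathbf 1)\big)_i\le(Jv^0)_i .$$

When $v_i\ge c_2$, the claim follows from (18) and (19).

There remains the case $c_2<\varphi(x_i)<2c_2$. Then $x_i$ is at distance at least $c_3$ from $B$ and from the endpoints of $B'$, for an absolute constant $c_3\in(0,1]$. A window contributing to $T_i(x_j)$, with $j$ good, has mass at least $c_1c_3$. By (17), this forces $p\ge p_0$ once $A>32/(c_1c_3)$. Hence

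$$\langle T_i(x_j)\rangle\le\frac{\sigma(p_0)}{c_1}\le\frac\eta{c_1A}.$$

On the other hand, $T_i$ is monotone on each side of $x_i$, so (7) gives $\int_{B'}T_i\ge c_3\int_{x_i-1}^{x_i+1}T_i\ge c\eta$. For large $A$, (18) shows that $(Jv)_i\le0$. Thus $Jv\le C\eta v$, and $\lambda\le C\eta$.

Finally, suppose instead that $\sigma(2k)\le\sigma(k)^2$ for all $k$, with $A$ now fixed. Take $k:=\lfloor n/2A\rfloor$. From $M\ge\sigma(k)(k+1)^3$ we get $\sigma(p_0)\le\sigma(k)^2\le(2A)^6\eta^2$. If $\eta\le(2A)^{-7}$, the previous case applies. Otherwise $\lambda\le1\le(2A)^7\eta$. □

## 3. Rates of convergence

We now take $\varepsilon_t=a/(b+t)$ with $0<a<b$, as in [4, Section 2.2]. Let $\Sigma$ be the covariance matrix of $H(x^*,\omega^1)$. The passage from $\lambda$ to a rate uses standard tools; Theorem 2 makes the thresholds explicit.

**THEOREM 3.** *Let $X^0\in F_n^+$.*

(a) *If $\lambda>0$, and in particular if $\sigma(1)>0$, then a.s. $\|X^t-x^*\|=o(t^{-\gamma})$ for every $\gamma<\min(1/2,a\lambda)$. If $2a\lambda>1$, then*

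$$\sqrt t\,(X^t-x^*)\to_{\mathscr D}\mathscr N\Big(0;\ a^2\int_0^\infty e^{s(\mathrm{Id}/2-aJ)}\,\Sigma\,e^{s(\mathrm{Id}/2-aJ)^\top}ds\Big).$$

(b) *If $2a\lambda\le1$, then $\sup_tt\,\mathbb E\|X^t-x^*\|^2=\infty$.*

PROOF. (a) We use the following case of Zhang [15, Corollary 2.1 and Theorem 2.3]. Suppose that

$$X^{t+1}=X^t-\frac{g(X^t)-m_{t+1}-r_{t+1}}{t+1}$$

converges a.s. to a zero $x^*$ of $g$. Suppose that $g$ is differentiable at $x^*$, and that the smallest real part $\varrho$ of the spectrum of $\nabla g(x^*)$ is positive. Let $(m_t)$ be martingale differences with a.s. bounded conditional third moments, whose conditional covariances converge a.s. to a constant matrix $\Sigma_0$. Let $\sum_{s\le t}r_s=o(\sqrt t)$ a.s. Then the error is a.s. $o(t^{-\gamma})$ for all $\gamma<\min(1/2,\varrho)$. If $\varrho>1/2$, the displayed limit theorem holds with $\nabla g(x^*)$ in place of $aJ$ and $\Sigma_0$ in place of $a^2\Sigma$.

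Take $g=ah$ and

$$m_{t+1}=a\big(h(X^t)-H(X^t,\omega^{t+1})\big),\qquad r_{t+1}=\frac{ab}{b+t+1}H(X^t,\omega^{t+1}).$$

Theorem 1 gives the convergence of $X^t$. It also gives the conditions on $(m_t)$, since the covariance of $H(x,\omega^1)$ is continuous in $x$ and $\mu$ has all moments. Finally $\sum_t\mathbb E\|r_t\|/\sqrt t<\infty$, so Kronecker's lemma gives the condition on $(r_t)$.

(b) Suppose that $t\,\mathbb E\|X^t-x^*\|^2\le D$ for all $t$, and put $Y_t:=(u\,|\,X^t-x^*)$. Since $h(x)-J(x-x^*)=O(\|x-x^*\|^2)$ on $\overline{F_n^+}$,

$$Y_t=(1-\lambda\varepsilon_t)Y_{t-1}+\varepsilon_t(u|m_t)/a+\varepsilon_tr'_t,\qquad\mathbb E|r'_t|=O(1/t).$$

The conditional variance of $(u|m_t)/a$ tends to $(u|\Sigma u)$. This number is positive, because $\omega\mapsto(u|H(x^*,\omega))$ is affine on each cell with slope $-\sum_iu_i\chi_i$, and $\sum_iu_i\zeta_i>0$.

Fix an integer $L\ge2$ and iterate from $t$ to $Lt$. Then $\sqrt{Lt}\,Y_{Lt}$ is the sum of a variable known at time $t$, a term that tends to $0$ in mean, and a sum of later martingale differences. The conditional variances of these differences have a sum that tends to

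$$v_L:=a^2(u|\Sigma u)\int_{1/L}^1s^{2a\lambda-2}ds\ \ge\ a^2(u|\Sigma u)\log L .$$

Apply the martingale central limit theorem [7, Corollary 3.1] conditionally on the past at time $t$. For every real $z$ we obtain

$$1-\frac{Dz^2}2\le\limsup_{t\to\infty}\big|\mathbb E\,e^{\mathrm iz\sqrt{Lt}\,Y_{Lt}}\big|\le e^{-z^2v_L/2}.$$

This fails for $z^2=1/D$ and $L$ large. □

APPLICATION. Consider a step, exponential or Gaussian neighborhood function of width $r$. By (3), a gain $a\ge C(n/r)^3$ gives the central limit theorem for *every* log-concave distribution. A gain $a\le c(n/r)^3$ gives a mean square error $O(1/t)$ for *none* of them. So the right order of the gain can be chosen without knowing $\mu$. By comparison, the estimate in [4] indicates only that $a$ must be at least of order $n/r$, for uniform stimuli.

## 4. Concluding remarks

The constants in Theorem 2 have not been optimized, and those produced by the proof are not of numerical use. The upper bound is not proved for slowly decaying functions such as $\sigma(k)=(1+k)^{-2}$, although the lower bound covers them. For small $\sigma(1)$, the Laplace example shows that the lower bound must degenerate, but the best factor is not determined here. Finally, the rates in Theorem 3 are asymptotic and concern an ordered initial state. Bounding the duration of the transient phase would require a version of Proposition 7 along trajectories.

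## APPENDIX

PROOF OF LEMMA 8. Let $g(b):=b/(3(1+b))$, with $g(\infty):=1/3$. This function is increasing and concave, and $g(b)=b/3-b\,g(b)$ for finite $b$. Put $Z(t):=st$ for $t\le0$, and extend $Z$ on successive intervals of length $2$ by

$$Z'(t)=s\exp\int_{-\infty}^{t-2}g(\nu(t'))\,dt',\qquad\nu:=\theta(Z)\,Z'.$$

Then $Z$ is a convex $C^1$ bijection. The function $\nu$ is nondecreasing, vanishes on $(-\infty,0)$, and is the derivative of $\tilde V\circ Z$ where $Z<\beta$.

(i) This follows from $0\le(\log Z')'(t)=g(\nu(t-2))\le\min(1,\nu(t))/3$.

(ii) Let $\omega=Z(t)$. If $\nu(t)>K$, then $N'(\omega)\le\theta(\omega)/K$. Suppose that $\nu(t)\le K$. Since $\theta\circ Z$ is nondecreasing,

$$d\nu(t')\ge\nu(t')\,g(\nu(t'-2))\,dt'\ge\nu(t'-2)\,g(\nu(t'-2))\,dt'.$$

Hence $\int_{-\infty}^{t-2}\nu\,g(\nu)\le K$, and

$$\log\frac{Z'(t)}s=\frac13\int_{-\infty}^{t-2}\nu-\int_{-\infty}^{t-2}\nu\,g(\nu)\ge\frac{\tilde V(\omega)-2K}3-K\ge\frac{\tilde V(\omega)}3-2K .$$

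(iii) The gaps $d_j:=z_{j+1}-z_j$ are nondecreasing. Since $\log Z'$ is convex, for $j\ge0$,

$$\log\frac{d_j}{d_{-j-1}}\le\int_{\tau-aj-2}^{\tau+a(j+1)-2}g(\nu). \tag{20}$$

Put $b:=a\,\nu(\tau-1)$. For $j=0$, (20) gives $\log(d_0/d_{-1})\le a\,g(\nu(\tau-1))\le g(b)$. Also $d_{-1}\ge aZ'(\tau-1)$, so on $[z_{-1},\infty)$,

$$\theta\ge b/d_{-1}\ge b/d_0. \tag{21}$$

*The case $p=0$.* Let $Y$ have density $8y$ on $(0,1/2)$, so that $\mathbb EY=1/3$ and $\mathbb EY^2=1/8$. By (21),

$$R_0^+\le\tfrac18\tilde f(z_0)\,d_0^2\,\mathbb Ee^{-bY},\qquad R_0^-\ge\tfrac18\tilde f(z_0)\,d_{-1}^2\,\mathbb Ee^{bY}.$$

We have $\mathbb Ee^{bY}\ge e^{b/3}$ and $\mathbb Ee^{-bY}\le\min(1,\,1-b/3+b^2/16)$. Therefore

$$\log\frac{R_0^-}{R_0^+}\ge\frac b3+\Big(\frac b3-\frac{b^2}{16}\Big)_+-2g(b).$$

If $b\ge1$, then $2g(b)\le b/3$. If $b\le1$, then $2g(b)\le2b/3-b^2/3$. In both cases $R_0^+\le R_0^-$.

*The case $p\ge1$.* Let $z(\cdot)$ be the piecewise linear interpolation of $j\mapsto z_j$. Then

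$$R_p^\pm-R_0^\pm=\int_{1/2}^{p+1/2}|z(\pm t)-z_0|\;z'(\pm t)\,\tilde f(z(\pm t))\,dt .$$

For $t\in(j,j+1)$, the integrand with sign $+$ is at most $t\,d_j^2\,\tilde f(z(t))$. The one with sign $-$ is at least $t\,d_{-j-1}^2\,\tilde f(z(-t))$. So it suffices to show, when $t>1/2$ and $z(t)<\beta$, that

$$2\log\frac{d_j}{d_{-j-1}}\le\tilde V(z(t))-\tilde V(z(-t)). \tag{22}$$

For $j=0$, the left side is at most $2b/3$, and the right side is at least $b$ by (21).

For $j\ge1$, each endpoint of the interval in (20) lies to the left of the corresponding endpoint of $[\tau-aj,\tau+aj]$. The mean of the nondecreasing function $\nu$ on the first interval is thus at most its mean on the second. Using $g(\nu)\le\nu/3$, we get

$$2\log\frac{d_j}{d_{-j-1}}\le\frac23\cdot\frac{2j+1}{2j}\int_{\tau-aj}^{\tau+aj}\nu\le\tilde V(z_j)-\tilde V(z_{-j}).$$

Since $\tilde V$ is nondecreasing, this proves (22). □
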